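# An Exact Time-Constant Criterion for Steep Droop Control in Dense Linearized Radial Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** All-time voltage certificates for droop control are sufficient conditions, so their failure says nothing about the network. We prove a converse theorem for the linearized DistFlow model with first-order inverters and bounded time-varying disturbances. It involves one eigenvalue $\lambda$, computed from the reactances and the inverter time constants. If $\lambda>0$, all slope-restricted droop curves give incremental stability, and any number of inverters with suitable time constants can be added. If $\lambda<0$, every sufficiently dense addition of inverters, with arbitrary time constants from a fixed range, admits an unstable periodic response under sufficiently steep dead-zone droop. Every frozen linearization is nevertheless stable. In such a network, no tuning of local droop makes the worst voltage error arbitrarily small, even for disturbances that the inverters could cancel exactly. A coordinated droop law does. On uniform $N$-bus feeders with unrestricted slopes, the tolerable logarithmic mismatch between neighbouring time constants is $(\pi+o(1))/N$. As the ratio $r$ of the extreme time constants tends to one, the critical loop gain over all radial networks is $(r-1)^{-2}$ up to logarithmic factors. The proof shows that local feedback can rearrange reactive power flows with almost no dissipation.

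## 1 Introduction

Inverters in distribution grids commonly regulate voltage by droop control. Each device converts its local voltage error into a reactive power command and follows that command with a lag. The devices on a feeder need not have the same lag, their number grows over the years, and the loads never settle. An operator therefore needs to know which combinations of devices can be left uncoordinated.

Chong et al. [2] derived all-time voltage bounds for this setting, with a penalty for unequal time constants. Pantazis and Chong [1] refined them to bus-dependent bounds in which the time constants do not appear, and introduced coordination to counter their downstream growth. Pantazis, Boelen and Chong [3] gave ellipsoidal certificates and noted that infeasibility of their conditions does not imply unsafety. These results do not determine when local droop actually fails.

For fixed loads, equilibria and stability are studied in [4–7], and low-pass filtering can stabilize steep curves [6]. Bolognani et al. [8] showed that local controllers can settle at infeasible equilibria, which is a steady-state reason for communication. Under varying loads the relevant property is incremental stability, which in general does not follow from stability for constant inputs [9]. The droop model has the form of a firing-rate network with symmetric negative definite weights. Centorrino et al. [10] proved that such networks contract for all slopes when the time constants are equal, and left the unequal case to future work. Sharp matrix inequalities for contraction in weighted Euclidean norms are given in [11]. To our knowledge, no earlier result shows that failure of a quadratic certificate forces instability in a radial network.

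### 1.1 Main Contributions

All results concern the linearized model with first-order inverters and no measurement delay.

**(1) An exact criterion.** A standard energy argument gives a voltage certificate with decay rate $\lambda$, valid for all slopes (Theorem 1). Our main result is its converse (Theorem 2). Once inverters are added densely enough and steep curves are allowed, the certificate is nearly attained at any prescribed bus and time. If $\lambda<0$, instability then occurs whichever time constants, from a fixed range, the new devices have. If $\lambda\ge0$, their time constants can be chosen to exclude it.

**(2) A dynamic reason for coordination.** If $\lambda>0$, steep local droop rejects, to any accuracy, every disturbance that a centralized controller with foresight could cancel. In the unstable networks of (1), no droop curves achieve this, while a coordinated law does (Corollary 1).

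**(3) Sharp tolerances.** For uniform feeders with unrestricted slopes, the tolerable mismatch between neighbours is asymptotically $\pi/N$ (Theorem 3). For bounded slopes and small mismatch, we determine the worst-case critical loop gain up to logarithms (Theorem 4). Section 6 gives an 18-bus feeder that is unstable under steep droop.

## 2 Problem Formulation

### 2.1 Notation

We write $e_j$ for a coordinate vector, $|v|_\infty$ for the maximum norm, and $\varrho(\cdot)$ for the spectral radius. A Z-matrix has nonpositive off-diagonal entries. A union $E$ of line segments has length $|E|$ and indicator function $1_E$. Step functions have finitely many pieces, and their values at breakpoints are ignored. For $v\neq0$ in $L^2$, let
$$P_vf:=f-\frac{\langle v,f\rangle}{\langle v,v\rangle}\,v,\qquad P_E:=P_{1_E}.$$

### 2.2 Radial Network Model

The network is a finite tree $\mathcal T$ rooted at the substation $o$. Each line, including each service line, is a segment whose length is twice its reactance. Separate feeders do not interact, so we assume that one line leaves $o$. For $x\in\mathcal T$, let $\chi_x$ be the indicator of the path $[o,x]$.

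Inverter $j\in\mathcal N=\{1,\dots,N\}$ has a site $x_j\ne o$ and a time constant $\tau_j>0$. The sites are distinct. We call these data a *layout*. With $T=\operatorname{diag}(\tau_j)$ and $A=T^{-1}$, the linearized DistFlow equations [12] give
$$T\dot q=-q+K(y),\qquad y=\delta(t)-Mq,\qquad M_{ij}=\langle\chi_{x_i},\chi_{x_j}\rangle. \tag{1}$$
Here $q$ contains the reactive injections and $y_j=\bar v^2-v_j^2$ is the squared voltage deviation. In the notation of [1], $M=-H$ and $\delta=\phi+y_0\mathbf 1$. A *disturbance* is any bounded measurable $\delta$. Each one is produced by a bounded reactive consumption, namely $M^{-1}\delta$.

The matrix $M$ is positive definite with positive entries. Its inverse is a Kron reduction of the grounded Laplacian, and hence a Z-matrix [13].

**Assumption 1.** The map $K$ acts componentwise. Each $K_j$ satisfies $K_j(0)=0$, has difference quotients in $[0,d_j]$, and is bounded in modulus by a rating $\bar K_j$, where $d_j,\bar K_j>0$. □

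Put $D=\operatorname{diag}(d_j)$. A *dead-zone curve* vanishes on an interval $[\check y_j,\hat y_j]\ni0$ of positive length and has slope $d_j$ outside it until it saturates.

A vector $p$ of injections produces the *flow* $f_p=\sum_jp_j\chi_{x_j}$, and
$$\|p\|^2:=p^\top Mp=\|f_p\|_{L^2}^2,\qquad (Mp)_i=\langle f_p,\chi_{x_i}\rangle .$$
We identify $p$ with $f_p$ and call $\|p\|^2$ its *energy*. Matrix norms are induced by this norm.

The difference $p$ of two solutions of (1) with the same disturbance satisfies
$$\dot p=-A\,(I+G(t)M)\,p, \tag{2}$$
where $G(t)$ is diagonal and $0\preceq G(t)\preceq D$. The loop is *incrementally stable* if there are $C,c>0$ such that $\|p(t)\|\le Ce^{-ct}\|p(0)\|$ for all such pairs and all disturbances.

Frozen eigenvalues cannot detect a loss of this property. For constant $G\succ0$, the matrix $A(I+GM)$ is similar to $A+(AG)^{1/2}M(AG)^{1/2}$. Its eigenvalues are thus real and at least $1/\max_j\tau_j$. By continuity, the same holds for $G\succeq0$.

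### 2.3 Problem Statement

**Definition 1.** An *expansion* of a layout adds finitely many inverters. Each is connected to a point of $\mathcal T\setminus\{o\}$, directly or through a new service line. The expansion is *$h$-dense* if every point of $\mathcal T$ is within distance $h$ of an inverter. □

**Definition 2.** A disturbance is *$\varepsilon$-rejectable* if some measurable command $k^*$ with $|k^*_j(t)|\le\bar K_j$ gives
$$T\dot q^*=-q^*+k^*,\qquad q^*(0)=0,\qquad |\delta(t)-Mq^*(t)|_\infty\le\varepsilon\quad\text{for all }t\ge0.$$
For fixed ratings, the *error floor* of local droop is
$$\mathcal E:=\inf_K\ \sup_\delta\ \sup_{t\ge0}|y(t)|_\infty .$$
Here $q(0)=0$, the disturbance is $0$-rejectable, and $K$ satisfies Assumption 1 with arbitrary slopes. □

We address three questions.

1. Which layouts can be expanded without losing stability?
2. When is $\mathcal E=0$?
3. How closely must time constants agree for a given feeder size or loop gain?

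## 3 Energy-based Voltage Certificates

Define the *margin* of a layout by
$$\lambda:=\min_{p\ne0}\frac{p^\top MAp}{p^\top Mp}. \tag{3}$$
It is the least generalized eigenvalue of $\frac12(MA+AM)$ relative to $M$. For a common time constant $\tau$, it equals $1/\tau$.

**Theorem 1.** Consider (1) under Assumption 1.

(i) Any two solutions with the same disturbance satisfy $\|q(t)-q'(t)\|\le e^{-\lambda t}\|q(0)-q'(0)\|$ and
$$|y_i(t)-y_i'(t)|\le\sqrt{M_{ii}}\;e^{-\lambda t}\,\|q(0)-q'(0)\|. \tag{4}$$

(ii) Suppose that $\lambda>0$, $q(0)=0$, and $K_j(s)=\pm\bar K_j$ whenever $\pm s\ge w_j$. For every $\varepsilon$-rejectable disturbance and all $t\ge0$,
$$|y_i(t)|\le\varepsilon+\Bigl(\frac{2M_{ii}}{\lambda}\sum_j\frac{\bar K_j(\varepsilon+w_j)}{\tau_j}\Bigr)^{1/2}. \tag{5}$$
□

*Proof:* Cauchy–Schwarz gives $|(Mp)_i|\le\sqrt{M_{ii}}\,\|p\|$. Along (2),
$$\tfrac12\tfrac{d}{dt}\|p\|^2=-p^\top MAp-(Mp)^\top AG(Mp)\le-\lambda\|p\|^2,$$
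which proves (i).

For (ii), put $p=q-q^*$ and $u=Mp$, so that $|y+u|_\infty\le\varepsilon$. Then
$$\tfrac12\tfrac{d}{dt}\|p\|^2\le-\lambda\|p\|^2+\sum_j\tau_j^{-1}u_j\bigl(K_j(y_j)-k_j^*\bigr).$$
If $|u_j|>\varepsilon+w_j$, then $K_j(y_j)=-\bar K_j\operatorname{sgn}u_j$ and the $j$-th term is nonpositive. Otherwise that term is at most $2\bar K_j(\varepsilon+w_j)/\tau_j$. Integrating from $p(0)=0$ proves (5). ■

Part (i) is the usual passivity argument, in the norm used in [10] for equal time constants. Part (ii) compares droop with the best possible control. Unlike the bound in [1, Theorem 1], it can lie below the uncontrolled voltage deviation.

**Example 1.** A $2\times2$ principal minor of $MA+AM$ shows that $\lambda<0$ whenever, for some $i\ne j$,
$$\frac{M_{ij}^2}{M_{ii}M_{jj}}>\frac{4\tau_i\tau_j}{(\tau_i+\tau_j)^2}.$$
For Customers 4 and 5 of the five-customer feeder in [1], the left side is approximately $0.724$. A ratio of $3.3$ between their time constants therefore makes the margin negative.

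## 4 Exactness of the Certificate

### 4.1 Resonance

For $S\subseteq\mathcal N$, let $D_S$ be $D$ with the entries outside $S$ set to zero. A *schedule* is a piecewise constant set $S(t)$ of active inverters, and corresponds to $G(t)=D_{S(t)}$ in (2). Inverters that are never active can be ignored, since the vectors vanishing on them form an invariant subspace.

**Definition 3.** A layout is *resonant* with slopes $D$ if, for some periodic schedule, the transition matrix of (2) over one period has spectral radius greater than one. □

The loads can impose any schedule on time-invariant droop curves. This has two consequences.

**Proposition 1.** Suppose that a layout is resonant with slopes $D$.

(i) For any dead-zone curves with these slopes, there are periodic disturbances arbitrarily close to a constant under which (1) has an exponentially unstable periodic solution.

(ii) For any ratings, $\mathcal E\ge\min_j\bar K_j/d_j>0$. □

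*Proof:* (i) Take the schedule of Definition 3. Let $\eta>0$ be less than half the width of every dead zone and every ramp. Set $y_j(t)=\hat y_j+\eta$ for $j\in S(t)$, and $y_j(t)=\hat y_j-\eta$ otherwise. Let $q$ be the periodic solution of $T\dot q=-q+K(y(t))$, and put $\delta=y+Mq=\hat y+O(\eta)$. Then $q$ solves (1). While $|Mp|_\infty<\eta$, a perturbation $p$ of this solution obeys (2) with exactly $G=D_{S(t)}$.

(ii) Let $c=\min_j\bar K_j/d_j$, and let $\tilde p$ be an unbounded solution of (2) for the schedule. Fix any curves $K$ with the given ratings and arbitrary slopes. For small $\eta>0$, put $p(t)=\eta t\,\tilde p(0)$ on $[0,1]$ and $p(t)=\eta\tilde p(t-1)$ afterwards. Let $t_*>1$ be the first time at which $|Mp|_\infty=c$. On $[0,t_*]$ define
$$y=-Mp,\qquad T\dot q=-q+K(y),\quad q(0)=0,\qquad q^*=q-p,\qquad\delta=Mq^*.$$
Then $q$ solves (1), and $|y(t_*)|_\infty=c$.

The command that generates $q^*$ is $k^*=K(y)-T\dot p-p$. It is $O(\eta)$ on $[0,1]$ and equals $K(y)-D_{S(t-1)}y$ on $[1,t_*]$. In component $j$, these last two terms have the same weak sign and modulus at most $\bar K_j$. Hence $|k_j^*|\le\bar K_j$. Continuing with $k^*=0$ and $\delta=Mq^*$ gives a $0$-rejectable disturbance. ■

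### 4.2 Almost Lossless Steering

Let $Q_S$ be the projection, orthogonal for the energy, onto $\{p:(Mp)_j=0\text{ for }j\in S\}$. We say that $Q_S$ *pins* $S$.

**Lemma 1.** For $S\neq\emptyset$, put $B_S=AD_SM$ and $\nu_S=\lambda_{\min}(M_{SS})\min_{j\in S}d_j/\tau_j$. For all $t\geq0$,
$$\|e^{-t(A+B_S)}-e^{-tB_S}\|\le e^{t\|A\|}-1,\qquad\|e^{-tB_S}-Q_S\|\le e^{-t\nu_S}.$$
□

*Proof:* The matrix $B_S$ is self-adjoint and nonnegative for the energy, and its kernel is the range of $Q_S$. Its nonzero eigenvalues are those of $(AD)_{SS}M_{SS}$, which are at least $\nu_S$. This proves the second bound. The first follows from the Dyson series, because $e^{-tB_S}$ is a contraction. ■

Take $D=dI$ and let $d\to\infty$. Activating $S$ for time $d^{-1/2}$ produces $Q_S$ in the limit. Activating only $j$ for time $s\tau_j/(dM_{jj})$ produces $R_{x_j,1-e^{-s}}$, where
$$R_{x,\theta}:=(1-\theta)I+\theta P_{\chi_x},\qquad0\le\theta\le1.$$
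Any finite product of these maps at inverter sites is therefore a limit of transition matrices of schedules whose duration tends to zero.

For a finite set $\mathcal F\subset\mathcal T\setminus\{o\}$, an *operation on $\mathcal F$* is a limit of finite products of maps $R_{x,\theta}$ with $x\in\mathcal F$. These maps differ from the identity only on the finite-dimensional span of the $\chi_x$, so the limit is unambiguous. An *operation* is an operation on some finite set.

Operations cannot increase the energy. The next lemma shows that, away from the substation, this is essentially their only restriction.

**Lemma 2.** Let $Z=[o,z]$, where $z$ is an interior point of the first line. Let $f,g$ be step functions on $\mathcal T$ that vanish on $Z$ and satisfy $0<\|g\|_{L^2}<\|f\|_{L^2}$. Then $Wf=g$ for some operation $W$. □

*Proof:* See Appendix. ■

Exact equality matters here. A residual flow of small energy could contain large opposing injections, which unequal time constants would later expose.

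### 4.3 The Converse Theorem

**Theorem 2.** Consider a layout with margin $\lambda$, and let $\mathcal R\subset(0,\infty)$ be a compact interval.

(i) There is a map $\tau:\mathcal T\setminus\{o\}\to[\min_j\tau_j,\max_j\tau_j]$ with the following property. If each new inverter takes the value of $\tau$ at its connection point, then every expansion has margin $\lambda$.

(ii) If $\lambda<0$, there is $h>0$ such that every $h$-dense expansion with new time constants in $\mathcal R$ is resonant with $D=dI$ for all sufficiently large $d$.

(iii) Let $p_0\in\mathbb R^N\setminus\{0\}$, $i\in\mathcal N$, $t_1>0$ and $\vartheta\in(0,1)$. There is $h>0$ such that every $h$-dense expansion with new time constants in $\mathcal R$ admits dead-zone curves with suitable slopes and ratings, a disturbance, and two solutions with $q(0)-q'(0)=(p_0,0)$ and
$$|y_i(t_1)-y_i'(t_1)|>\vartheta\sqrt{M_{ii}}\;e^{-\lambda t_1}\|p_0\|. \tag{6}$$
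□

*Proof:* (i) Put $B=A-\lambda I$, so that $MB+BM\succeq0$ and $B\succeq0$. If some $B_{jj}=0$, then row $j$ of $MB+BM$ vanishes. Since $M$ has positive entries, this forces $B=0$, and a constant map $\tau$ works.

Now suppose $B\succ0$. The matrix $Y=BM^{-1}+M^{-1}B$ is a positive semidefinite Z-matrix. It is irreducible, since otherwise $M$ would have zero entries. By Perron–Frobenius, there is an entrywise positive $u$ with $Yu\ge0$.

For $x\ne o$, define
$$\omega(x)=M^{-1}\bigl(\langle\chi_x,\chi_{x_j}\rangle\bigr)_{j\in\mathcal N}\neq0 .$$
We have $\omega(x_j)=e_j$. If $x$ is added as a new site, the last row of the inverse sensitivity matrix is a positive multiple of $(-\omega(x)^\top,1)$. Thus $\omega(x)\ge0$. Set
$$\frac1{\tau(x)}=\lambda+\frac{\omega(x)^\top Bu}{\omega(x)^\top u}.$$
This is a weighted mean of the $1/\tau_j$. The same formula is constant along any new service line.

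Use primes for the matrices of an expansion, and let $u'$ be the positive vector of values $\omega(x)^\top u$ at its sites. By construction,
$$u'=M'\binom{M^{-1}u}{0},\qquad B'u'=M'\binom{M^{-1}Bu}{0}.$$
Hence $Y'u'=(Yu,0)\ge0$. The symmetric Z-matrix $\operatorname{diag}(u')Y'\operatorname{diag}(u')$ is therefore diagonally dominant, so $Y'\succeq0$. The new margin is thus at least $\lambda$. It is at most $\lambda$ by (3).

(ii) Let $p$ attain (3), with $\|p\|=1$. Then
$$\|e^{-As}p\|=1-\lambda s+O(s^2). \tag{7}$$
Choose $Z=[o,z]$ in the first line, upstream of all inverters. For $v\in\mathbb R^N$, put
$$\hat f_v:=P_Zf_v=f_v-\Bigl(\sum_jv_j\Bigr)\chi_z.$$
This flow vanishes on $Z$ and agrees with $f_v$ elsewhere. Its norm tends to $\|v\|$ as $z\to o$.

Fix $s>0$ and $0<\gamma<\|e^{-As}p\|$. For short $Z$, Lemma 2 gives an operation $W$ with $W\hat f_{e^{-As}p}=\gamma\hat f_p$. Let $\mathcal F$ consist of the old sites, the point $z$, and the points used by $W$. Place inverters on $\mathcal F$, with arbitrary new time constants, and let $A'$ be their matrix of rates.

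The only new inverter that injects in $\hat f_p$ is the one at $z$. An idle period of length $s$ therefore takes $\hat f_p$ to $f_{e^{-As}p}$ plus a multiple of $\chi_z$. The map $P_Z$ removes that multiple. Thus
$$WP_Ze^{-A's}\hat f_p=\gamma\hat f_p \tag{8}$$
for every choice of the new time constants. If $\lambda<0$, then (7) allows $\gamma>1$.

Approximate $WP_Z$ by a fixed finite product of the matrices $I-\theta e_je_j^\top M'/M'_{jj}$. By compactness of $\mathcal R$, we can arrange that this product times $e^{-A's}$ has spectral radius greater than one for all new time constants in $\mathcal R$. By uniform continuity, this persists under sufficiently small changes of $M'$.

In an $h$-dense expansion, select an inverter within distance $h$ of each new point of $\mathcal F$. For small $h$, the selected inverters are new and distinct. Together with the old ones, they have a sensitivity matrix within $2h$ of $M'$ in each entry. Keep all other inverters inactive. Lemma 1 now gives resonance for all large $d$.

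(iii) Relation (8) holds for either sign of $\lambda$. By (7), we can choose an integer $n$, then $s=t_1/n$, then $0<\gamma<\|e^{-As}p\|$ and $0<\xi<1$, so that $\xi^2\gamma^n>\vartheta e^{-\lambda t_1}$.

Take $Z$ short. Apply $P_Z$ to $f_{p_0}$, and use Lemma 2 to steer the result to $\xi\|p_0\|\hat f_p$. Perform the cycle (8) $n$ times. Finally, apply an operation that takes $\hat f_p$ to $\xi\hat f_{e_i}/\sqrt{M_{ii}}$. The resulting voltage difference at bus $i$ has modulus
$$\xi^2\gamma^n\|p_0\|\,\frac{M_{ii}-|Z|}{\sqrt{M_{ii}}},$$
which exceeds the right side of (6) for short $Z$.

The approximation in (ii) preserves this strict inequality. The total active time tends to zero as $d\to\infty$, and we deduct it from one idle period. The construction in Proposition 1(i) realizes the schedule, with $\eta>\max_{t\le t_1}|M'p(t)|_\infty$ and with dead zones and ramps wider than $2\eta$. ■

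Parts (i) and (iii) show that neither the rate nor the prefactor in (4) can be improved in a certificate that covers arbitrary slopes and future inverters.

**Corollary 1.** Fix a layout with margin $\lambda$.

(i) It has arbitrarily dense expansions, with time constants in $[\min_j\tau_j,\max_j\tau_j]$, that are not resonant for any slopes if and only if $\lambda\ge0$.

(ii) If $\lambda>0$, the expansions in Theorem 2(i) have $\mathcal E=0$. If $\lambda<0$, those in Theorem 2(ii) have $\mathcal E>0$.

(iii) For every layout, the coordinated law $T\dot q=-q+K(M^{-1}y)$ has error floor zero. □

*Proof:* Parts (i) and (ii) combine Theorems 1 and 2 with Proposition 1. For $\mathcal E=0$, take $\varepsilon=0$ and $w_j\to0$ in (5).

For (iii), a $0$-rejectable disturbance gives $M^{-1}y=-p$ with $p=q-q^*$. Then $\tau_j\dot p_j=-p_j+K_j(-p_j)-k_j^*$. If $K_j$ saturates at $\pm w_j$, the interval $|p_j|\le w_j$ is forward invariant. Hence $|y_i|\le(Mw)_i$, which tends to zero with $w$. ■

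The inverse sensitivity matrix is also used for coordination in [1], where it acts after the droop curves. It is tridiagonal when the inverters are connected directly to a single line.

## 5 Tolerances for Unequal Time Constants

### 5.1 Uniform Feeders

A *uniform feeder* has $M_{ij}=x\min\{i,j\}$ for some $x>0$.

**Theorem 3.** Consider a uniform feeder with $N$ inverters.

(i) If $|\log(\tau_j/\tau_{j-1})|\le\pi/N$ for $2\le j\le N$, then $\lambda>0$.

(ii) For every $c>\pi$ and all sufficiently large $N$, the feeder with $\tau_j=e^{cj/N}$ is resonant for suitable slopes. □

*Proof:* Put $u=Mp$, $v_j=u_j/\sqrt{\tau_j}$ and $\beta_j=\log(\tau_j/\tau_{j-1})$, with $v_0=\beta_1=0$. Since $M^{-1}$ is the grounded path Laplacian,
$$p^\top MAp=\frac1x\sum_{j=1}^N\bigl(v_j^2+v_{j-1}^2-2\cosh(\beta_j/2)\,v_jv_{j-1}\bigr). \tag{9}$$
The positive vector $v_j=\sin(j\pi/2N)$ satisfies $v_{j-1}+v_{j+1}=2\cos(\pi/2N)v_j$ for $j<N$, and $v_{N-1}=\cos(\pi/2N)v_N$. Perron–Frobenius therefore gives, for all $v$ with $v_0=0$,
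$$2\sum_j|v_jv_{j-1}|\le\cos(\pi/2N)\sum_j(v_j^2+v_{j-1}^2),$$
with equality for that vector. As $\cosh t\cos t<1$ on $(0,\pi/2]$, part (i) follows from (9).

For (ii), scale the line to $[0,1]$, absorbing the scale in the slopes. Choose $N_0$ with $\cosh(c/2N_0)\cos(\pi/2N_0)>1$. By (9), the uniform $N_0$-bus layout with time constant $e^{cs}$ at position $s$ has negative margin. Theorem 2(ii) gives a resonant layout on $[0,1]$ with the same profile.

For a fixed schedule and fixed slopes, the transition matrix is continuous in the sites and time constants. For large $N$, we may therefore round all sites up to multiples of $1/N$, keeping the profile, without losing resonance. The remaining inverters stay inactive. ■

Thus a geometric grading whose end-to-end ratio is at most $e^\pi\approx23.1$ is asymptotically the steepest geometric grading that tolerates all slopes.

### 5.2 Bounded Slopes

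Let $\kappa=\varrho(DM)$ be the loop gain and $r=\max_j\tau_j/\min_j\tau_j$.

**Theorem 4.**

(i) Under Assumption 1, the loop is incrementally stable if $\kappa(r-1)^2<8(r+1)$.

(ii) For every $r>1$ sufficiently close to one, there is a line feeder with two time constants in ratio $r$ that is resonant with
$$\kappa\le(r-1)^{-2}\log^8\frac1{r-1}.$$
□

*Proof:* See Appendix. ■

Part (i) is a direct Lyapunov estimate that uses only $M\succ0$. Part (ii) shows that radial structure cannot improve its exponent.

## 6 An Explicit Unstable Feeder

On a line, $Q_S$ subtracts from the flow its mean on each interval between consecutive points of $S\cup\{o\}$. It leaves the flow beyond the last such point unchanged. This allows the effect of a wave of activations to be computed in closed form.

**Proposition 2.** Consider a uniform feeder with $N=2n\ge4$, with time constant $\tau_{\rm o}$ at odd buses and $\tau_{\rm e}$ at even buses. For $s>0$, put $\alpha=e^{-s/\tau_{\rm o}}$ and $\beta=e^{-s/\tau_{\rm e}}$. If
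$$\mu:=\tfrac12\bigl(\alpha-\mathrm i(\alpha-\beta)\cot(\pi/n)\bigr)$$
has modulus greater than one, the feeder is resonant for all sufficiently large common slopes. □

*Proof:* Take unit line lengths, and let $f_j$ be the flow on $[j-1,j]$. Start from $f_{2k-1}=b_k$ and $f_{2k}=-b_k$, so that bus $2k-1$ injects $2b_k$. After an idle period $s$,
$$f_{2k}=-\beta b_k+2(\alpha-\beta)\sum_{j>k}b_j,\qquad \sum_jf_j=2(\alpha-\beta)\sum_j(2j-1)b_j.$$
Pin $\{N\}$. Then, for $k=1,\dots,n$, pin $\{2k-2,2k-1\}$ followed by $\{2k-2,2k\}$, omitting the index $0$. This pair replaces $(f_{2k-1},f_{2k})$ by $(-f_{2k}/2,f_{2k}/2)$ and changes nothing else. The flow returns to its initial form, with
$$b_k^+=\frac\beta2b_k+(\alpha-\beta)\Bigl(\sum_{j=1}^n\frac{2j-1}{2n}b_j-\sum_{j>k}b_j\Bigr).$$
For $b_k=\omega^k$ with $\omega=e^{2\pi\mathrm i/n}$, the bracket equals $\frac{\omega}{\omega-1}b_k$. Hence $b^+=\mu b$, and Lemma 1 completes the proof. ■

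**Example 2.** With 18 buses, time constants alternating between 10 s and 1 s, and $s=2.5$ s, we obtain $|\mu|\approx1.03$. With 50 buses, a ratio of two suffices: $\alpha=1/2$ and $\beta=1/4$ give $|\mu|\approx1.02$.

For $\tau_{\rm o}=1+34/N$ and $\tau_{\rm e}=s=1$, the modulus tends to $\frac1{2e}\sqrt{1+(17/\pi)^2}>1$. Together with Theorem 3(i), this shows that, for arbitrary arrangements and unrestricted slopes, the tolerable total spread $r-1$ also has order $1/N$.

## 7 Conclusion

In the linearized radial model with unrestricted slopes, the sign of one eigenvalue decides whether a set of inverters can be expanded without resonance. A positive margin permits expansions in which local droop rejects every exactly rejectable disturbance to any accuracy. A negative margin makes this impossible in every sufficiently dense expansion with time constants in a fixed range.

The proof of Theorem 2 does not quantify the required density or slopes, and the resulting error floor may be small. Theorem 4 quantifies the loop gain for small mismatch. Removing its logarithmic gap and treating the full AC equations remain open.

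## 8 Appendix

*Proof of Lemma 2:* For step functions, write $f\leadsto g$ if $\inf_W\|Wf-g\|_\infty=0$, where $W$ ranges over all operations. This relation is preserved under uniform limits in $g$. It is also transitive, since each operation is continuous in the uniform norm: choose the second operation first, and then approximate the intermediate function closely enough.

We use the von Neumann–Halperin theorem [14]: cyclic products of finitely many orthogonal projections converge to the projection onto the intersection of their ranges. Below, the projections differ from the identity only on a finite-dimensional space of step functions, so the convergence is uniform.

An *arc* is a subinterval of a path $[o,x]$. Starting at $o$, cut $Z$ into five consecutive arcs $Z_0,I_+,Z_1,I_-,Z_2$ of positive length.

*Step 1: a reversible sweep.* Let $E_0\subset\dots\subset E_n=E$ be arcs with $|E_0|>0$, and put $C_k=E_k\setminus E_{k-1}$. Suppose that $f$ vanishes on $E_0$ and has the constant value $f_k$ on $C_k$. Set $c_k=f_k|C_k|/|E_k|$. By induction,
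$$P_{E_m}\cdots P_{E_1}f=f-\sum_{k\le m}c_k1_{E_k}\qquad(m\le n),$$
and this function has zero integral over $E_m$.

After reaching $m=n$, apply $P_{E_{n-1}},\dots,P_{E_0}$ in that order. Just before $P_{E_{m-1}}$, the function is
$$f-\sum_{k\le m}c_k1_{E_k}-\sum_{k>m}c_k1_{C_k}.$$
Indeed, its mean over $E_{m-1}$ is $-c_m$, so that projection adds $c_m1_{E_{m-1}}$ and gives the same formula for $m-1$. The complete sweep thus multiplies $f$ on $C_k$ by
$$1-|C_k|/|E_k| \tag{10}$$
and changes nothing else.

Let $F$ be disjoint from $E$. At the turning point, the function is orthogonal to $1_E$. Alternating $P_E$ and $P_{E\cup F}$ there therefore converges to the action of $P_F$. This projection commutes with every $P_{E_k}$. The modified sweep ends within $\|f\|_\infty\max_k|C_k|/|E_0|$ of $P_Ff$, and this error tends to zero as the cells are refined.

*Step 2: one arc.* If $f$ vanishes on $Z_0$ and $F$ is an arc disjoint from $Z_0$, then $f\leadsto P_Ff$. To see this, apply Step 1 with $E_0=Z_0$ and with $E$ the path from $o$ to the start of $F$. All the projections used are of the form $P_{\chi_x}$.

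*Step 3: two arcs.* Call two arcs $I,J$ *separated* if they lie on a common path from $o$, avoid $Z_0\cup Z_1\cup Z_2$, and have $Z_1$ or $Z_2$ between them. If $f$ vanishes on $Z_0\cup Z_1\cup Z_2$, then $f\leadsto P_{I\cup J}f$.

For this, apply Step 1 with $F=I\cup J$, with $E$ the arc between $I$ and $J$, and with $E_0$ a separating arc $Z_1$ or $Z_2$. The sets $E_k$ and $E\cup F$ are arcs disjoint from $Z_0$. All intermediate functions vanish on $Z_0$, so Step 2 supplies every projection needed.

*Step 4: unequal weights.* Suppose in addition that $f$ is constant on each of the separated arcs $I,J$. Cut them into $m$ equal arcs $I_a$ and $n$ equal arcs $J_b$, respectively. By Step 3 and cyclic projection, $f$ reaches its projection onto the orthogonal complement of
$$V=\operatorname{span}\{1_{I_a}+1_{J_b}\}.$$
The average of these generators is $v=1_I/m+1_J/n$. Each generator minus $v$ is supported on $I\cup J$ and has zero integral over both arcs. It is therefore orthogonal to $f$ and to $v$. Hence the projection just obtained is $P_vf$. Taking limits gives
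$$f\leadsto P_vf\qquad\text{for all }v=a1_I+b1_J\ne0\text{ with }a,b\ge0 .$$

*Step 5: transferring energy.* In the plane spanned by $1_I$ and $1_J$, Step 4 allows projection onto any line through the closed second and fourth quadrants. Turning through an angle $\varphi$ by $k$ equally spaced projections multiplies the length by $\cos^k(\varphi/k)$, which tends to one. This is the classical slow-rotation device for products of projections; see, for example, [15].

It follows that values $f_I\ge0\ge f_J$ can be replaced, in the sense of $\leadsto$, by any values with the same weak signs and the same energy $|I|f_I^2+|J|f_J^2$. The rest of the function is unchanged. The roles of $I$ and $J$ may be exchanged.

Now take $f,g$ as in the lemma, and put $\rho=\|f\|_{L^2}/\|g\|_{L^2}>1$. Partition $\mathcal T\setminus Z$ into arcs on which both functions are constant. Each is separated from $I_+$ and from $I_-$, and these two are separated from each other.

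Transfer the energy of every arc where $f<0$ into a nonnegative value on $I_+$. Transfer that of every arc where $f>0$ into a nonpositive value on $I_-$. Redistribute the energy between $I_+$ and $I_-$ to match the negative and positive parts of $\rho g$, respectively. Then transfer it back out. This proves $f\leadsto\rho g$.

*Step 6: removing the error.* Choose an operation whose output is uniformly close to $\rho g$. Pin $z$ and all breakpoints of this output in $Z$. This is an operation by cyclic projection. It sets the output to zero on $Z$ and leaves it unchanged elsewhere. Call the result $\tilde g$.

If the approximation is close enough, then $g=\psi\tilde g$ for a step function with $0\le\psi\le\psi_0<1$. Partition $\mathcal T\setminus Z$ into short cells, each inside one line, on which $\tilde g$ and $\psi$ are constant. For each leaf, perform the sweep of Step 1 from $E_0=Z$ to that leaf and back. For sufficiently short cells, the product of the factors (10) on each cell exceeds $\psi_0$.

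On the way back, just after $P_{E_{k-1}}$, the function has zero integral over $E_{k-1}$ and is constant on $C_k$. At that moment the operation
$$P_{E_{k-1}}\bigl((1-\theta)I+\theta P_{E_k}\bigr)$$
multiplies the value on $C_k$ by $1-\theta|C_k|/|E_k|$ and changes nothing else. Repetitions and their limits give any additional factor in $[0,1]$, without affecting the remainder of the sweep. We can therefore make the total factor on each cell exactly $\psi$. Only finitely many points have been used, so the composite is an operation taking $f$ to $g$. ■

*Proof of Theorem 4:* (i) Put $\sigma=(r-1)/(r+1)$, and rescale time so that $a_j=1/\tau_j\in[1-\sigma,1+\sigma]$. For a solution of (2), write $u=Mp$, $g_j=G_{jj}$ and $m^2=\sum_jp_j^2/d_j$. The function
$$V=\tfrac12\|p\|^2+(1-\sigma)\sum_j\frac{p_j^2}{a_jd_j}$$
has derivative
$$\dot V=-\sum_ja_ju_jp_j-\sum_ja_jg_ju_j^2-2(1-\sigma)\Bigl(m^2+\sum_j\frac{g_ju_jp_j}{d_j}\Bigr).$$
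We have $2g_j|u_jp_j|/d_j\le g_ju_j^2+p_j^2/d_j$ and $\sum_jd_ju_j^2\le\kappa\|p\|^2$. Hence
$$\dot V\le-\|p\|^2+\sigma\sqrt\kappa\,\|p\|\,m-(1-\sigma)m^2 .$$
This is negative definite when $\sigma^2\kappa<4(1-\sigma)$, which is the stated condition.

(ii) *Layout.* Now put $\sigma=r-1$, and let $n$ be the least positive integer with $\sigma2^n\ge200n$. As $\sigma\to0$, we have $n=\Theta(\log(1/\sigma))$ and $\sigma2^n=O(n)$.

Set $n_0=n$, $n_k=\lfloor n_{k-1}/3\rfloor$ and $\ell_k=2^{n_k}$. Let $m$ be the first index with $\ell_m=1$. Then $2^m\le2n$. For $1\le k\le m$, the number $2\ell_k$ divides $\ell_{k-1}$, and $\ell_{k-1}\le4\ell_k^3$.

Write $\ell=\ell_0$. On the line $[0,4\ell]$, place inverters at $\ell$ and at all integers of $[2\ell,4\ell]$. Take $1/\tau_j=r$ at odd sites and $1/\tau_j=1$ at even sites. Let $\zeta_k$ be the flow that vanishes on $[0,2\ell]$ and then alternates between $1$ and $-1$ on intervals of length $\ell_k$.

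*The ideal cycle.* In $\zeta_m$, each odd site injects $2$, the site $\ell$ injects nothing, and the total injection is zero. After an idle period of length one, the flow on $[0,2\ell]$ equals $c=2\ell e^{-1}(e^{-\sigma}-1)$. Apply the following five pins.

| Pinned sites | Resulting flow on the four quarters |
|---|---|
| $\ell$ | $(0,\ c,\ *,\ *)$ |
| all except $\ell$ | $(-c/2,\ c/2,\ 0,\ 0)$ |
| $\ell,4\ell$ | $(0,\ c/3,\ -c/6,\ -c/6)$ |
| $\ell,2\ell,3\ell$ | $(0,\ 0,\ 0,\ -c/6)$ |
| $2\ell,4\ell$ | $(0,\ 0,\ c/12,\ -c/12)=\frac c{12}\zeta_0$ |

Next, at level $k=1,\dots,m$, treat all periods of $\zeta_{k-1}$ simultaneously. Measure distances from both ends of each period in units of $\ell_k$. For $j=1,\dots,\ell_{k-1}/(2\ell_k)$, pin the points at distances $2j-2$ and $2j-1$, and then those at distances $2j-2$ and $2j$.

On the current pair of cells, the flow changes as $(1,1)\to(0,1)\to(-\frac12,\frac12)$ at the left end. At the right end it changes as $(-1,-1)\to(-1,0)\to(-\frac12,\frac12)$. All other intervals between pins have mean zero and are unchanged. Level $k$ thus uses $\ell_{k-1}/\ell_k$ pins and takes $\zeta_{k-1}$ to $-\frac12\zeta_k$.

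The complete cycle $\Phi_0$ has rank one, because of the second pin in the table. Its nonzero eigenvalue is $\mu=(-\frac12)^mc/12$, and $|\mu|\ge\sigma\ell/(24en)\ge3$.

*Finite slopes.* Give each site the slope $16n^5\ell_k$, where $\ell_k$ is the largest of $\ell_1,\dots,\ell_m$ dividing its position. Let each of the first five pins last $n^{-4}$, and each pin of level $k$ last $n^{-4}\ell_k/\ell_{k-1}$.

If the points of $S\cup\{0\}$ are at least $b$ apart, then $M_{SS}^{-1}$ is a grounded path Laplacian with weights at most $1/b$. Hence $\lambda_{\min}(M_{SS})\ge b/4$. Since $\ell_{k-1}\le4\ell_k^3$, every pin has $t\nu_S\ge n$.

The matrix $M$ has condition number $O(\ell^2)$. Both $A$ and $e^{-A}$ are within $\sigma$ of bounded scalar matrices in the Euclidean norm. Their energy norms are therefore $O(1+\sigma\ell)=O(n)$.

There are at most $5+m2^n$ pins, of total duration $(m+5)n^{-4}$. The errors in Lemma 1 thus sum to $O(n^{-3}\log n)$. As the ideal pins are contractions, the actual transition matrix $\Phi$ satisfies
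$$\|\Phi-\Phi_0\|=O(n^{-2}\log n).$$
On the circle $|z-\mu|=1$, the resolvent
$$(zI-\Phi_0)^{-1}=\frac1z\Bigl(I+\frac{\Phi_0}{z-\mu}\Bigr)$$
has norm $O(n)$. For large $n$, no eigenvalue crosses this circle along the segment from $\Phi_0$ to $\Phi$. Hence $\varrho(\Phi)\ge2$.

Finally, at most $4\ell/\ell_k$ sites are multiples of $\ell_k$. Therefore
$$\kappa\le\operatorname{tr}(DM)\le4\ell\sum_jd_j\le256\,mn^5\ell^2=O(\sigma^{-2}n^7\log n),$$
which proves the claim for small $\sigma$. ■
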